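\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\parskip\smallskipamount

\title{Scheduling energy stores without knowing\\ their state of charge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The known rules for minimising unserved energy with several stores
  need either the energy remaining in each store or advance knowledge
  of demand.  We ask what is lost when neither is available.  We show
  that, if energy capacities are multiplied by $e=2.718\ldots$ and
  power ratings are unchanged, then each store may follow a fixed
  function of the current demand, and the stores together serve at
  least as much energy as the original stores optimally scheduled.
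  This holds for every set of stores and every demand process.  No
  smaller constant suffices, even for policies which also observe the
  time and which stores are empty.  The exact factor for given stores
  solves a small linear programme, and its worst value for $n$ stores
  is $e-\Theta(n^{-2/3})$.  We also show that using stores in a fixed
  order, longest duration first, always serves at least three quarters
  of the optimal energy, and matches the optimum if the stores are
  doubled in size.  These two constants are again sharp.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Electricity systems rely increasingly on storage to cover shortfalls
in generation.  Each store is limited both in the energy it holds and
in the rate at which it can deliver that energy, so it matters how a
shortfall is divided among the stores: one which is emptied too early
cannot contribute its power later.  Assessments of capacity adequacy
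which assume an optimal division therefore also assume that the
operator has the information needed to make it.

For a shortfall during which there is no recharging, Cruise and
Zachary~\cite{CZ} give two ways of minimising unserved energy.  The
first is the greedy \emph{longest residual time first} (LRTF) policy,
also studied by Evans \emph{et al.}~\cite{ETA17,ETA19};
see~\cite{ZTECA} for a unified account and for its history.  This
policy needs no forecast, but it needs the energy remaining in every
store at every time.  The second \cite[Theorem~4]{CZ} makes the rate
of each store a fixed nondecreasing function of the current demand.
Remaining energies then play no part, but the functions are computed
from the load duration curve of the entire shortfall.

It is natural to ask whether one can do without both kinds of
information.  If the functions could be chosen once and for all, a
single broadcast of the size of the shortfall would replace central
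scheduling.  Each store would have an obligation which could be
written into a capacity contract and verified without reference to the
behaviour of any other store.  More generally, one may ask how well
any policy can do if it keeps no record of the state of charge.

Particular policies of this kind, namely fixed priority orders and
sharing in proportion to power, have been compared through examples
and simulation~\cite{ESDT,ETA17,ETA19,CZ}.  Most recently
Hanser~\cite{Han}, in a model which includes recharging, finds that
using the stores of longest duration first is almost as good as LRTF,
while proportional sharing roughly doubles the \emph{expected energy
  unserved} (EEU).  We are not aware of earlier work identifying the
best such policy, or giving a sharp guarantee for the longest duration
first order.  Li \emph{et al.}~\cite{LSPV} measure the value of
information, as we do, by the extra resources needed in its absence.
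Their concern is with information about the future, which is of no
value for minimising unserved energy in the present model.

In Section~\ref{sec:model} we define the model and the policies to be
considered, which we call \emph{blind}.  In Section~\ref{sec:curves}
we give a necessary and sufficient condition for enlarged stores under
a blind policy to match given stores under an optimal policy.  It
turns out that fixed functions of the current demand are then as good
as any blind policy.  In Section~\ref{sec:capacity} we prove the main
result, that multiplying energy capacities by~$e$ is always enough and
that this constant is best possible, and we determine how it is
approached as the number of stores grows.  The proof connects the
problem with randomised online bidding~\cite{CKNY}.  In
Section~\ref{sec:priority} we find the exact worst-case performance of
the longest duration first order.  Section~\ref{sec:examples} contains
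examples.

\section{Model}
\label{sec:model}

We use the model of~\cite{CZ}, which consists of:
\begin{compactenum}[(a)]
\item a nonnegative integrable \emph{demand process}
  $(d(t),\,t\in[0,T])$;
\item a set $S=\{1,\dots,n\}$ of \emph{stores}, store~$i$ having rate
  constraint $P_i>0$ and capacity constraint $E_i>0$.
\end{compactenum}
The rates $r_i(t)$ at which the stores serve energy must satisfy
\[
  0\le r_i(t)\le P_i,\qquad \int_0^T r_i(t)\,dt\le E_i,\qquad
  \sum_{i\in S}r_i(t)\le d(t).
\]
Let $B(S,d)$ be the greatest total energy which can be so served; it
is attained by the greedy LRTF policy \cite[Theorem~2]{CZ}.  We say
that $d$ is \emph{satisfiable} by~$S$ if all of it can be served.  Our
guarantees hold for each individual demand process, and so apply to
every realisation of a stochastic one, and hence to expectations.

Number the stores so that their \emph{durations} $\tau_i=E_i/P_i$
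satisfy $\tau_1\ge\dots\ge\tau_n$, and put
\[
  p_j=\sum_{i\le j}P_i,\qquad Y_j=\sum_{i\ge j}E_i,
\]
with $p_0=0$ and $Y_{n+1}=0$.  Because of this ordering,
\begin{equation}
  \label{eq:profile}
  \sum_{i\in S}\min(E_i,P_it)=\min_{1\le j\le n+1}(p_{j-1}t+Y_j),
  \qquad t\ge0.
\end{equation}
Theorem~1 of~\cite{CZ} states that $d$ is satisfiable if and only if,
for all $t\in[0,T]$, the left side of~\eqref{eq:profile} is at least
$\int_0^td^*(u)\,du$, where $d^*$ is the nonincreasing rearrangement
of~$d$.  We use this in the following form (see also
\cite[Corollary~2.1]{ZTECA}), in which $x^+=\max(x,0)$: the
process~$d$ is satisfiable if and only if
\begin{equation}
  \label{eq:sat}
  \int_0^T(d(t)-p_{j-1})^+\,dt\le Y_j,\qquad j=1,\dots,n+1.
\end{equation}
Indeed, \eqref{eq:sat} is necessary because demand in excess
of~$p_{j-1}$ must be met by the stores $j,\dots,n$.  It is sufficient
because it implies $\int_0^td^*(u)\,du\le p_{j-1}t+Y_j$ for every~$j$.

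We call a policy \emph{blind} if its rates have the form
\[
  r_i(t)=\rho_i(t,d(t),Z(t)),
\]
where $Z(t)$ is the set of stores which are empty at time~$t$.  The
functions $\rho_i(t,h,Z)$ are Borel measurable, take values in
$[0,P_i]$, vanish when $i\in Z$, and sum to at most~$h$.  They may be
chosen with full knowledge of the rate and capacity constraints.
Blind policies include fixed priority orders, orders which rotate
according to a timetable, and rules which share demand proportionally
among the nonempty stores.  Dependence on past demand is excluded,
since it would allow the state of charge to be reconstructed.

A \emph{response policy} is a particularly simple blind policy.  It is
given by nondecreasing \emph{response curves}
$g_i\colon[0,\infty)\to[0,P_i]$ with $\sum_ig_i(h)=\min(h,p_n)$.
Store~$i$ serves at rate $g_i(d(t))$ until it is empty, and takes no
notice of the other stores.  The energy which it contributes is thus
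the lesser of its capacity and $\int_0^Tg_i(d(t))\,dt$.

\section{Blind policies and response curves}
\label{sec:curves}

In this section $S'$ denotes a set of stores with the same rate
constraints as~$S$, but with capacities $E'_i>0$.  We ask when $S'$,
scheduled blindly, can replace~$S$.  The weakest interpretation is
that some blind policy avoids loss of load whenever $S$ can do so.  A
much stronger one is that a response policy serves as much energy
as~$S$ whatever the demand.  The two are equivalent.

\begin{theorem}
  \label{thm:lp}
  Suppose that $T\ge Y_1/p_1$.  The following are equivalent:
  \begin{compactenum}[(i)]
  \item some blind policy for~$S'$ completely serves every demand
    process which is satisfiable by~$S$;
  \item there are numbers $m_{ij}\ge0$, $1\le i,j\le n$, such that
    \begin{align}
      \sum_{j=1}^nm_{ij}Y_j&\le E'_i, && i=1,\dots,n,\label{eq:lp1}\\
      \sum_{i=1}^n\min\Bigl(P_i,\sum_{j\le k}m_{ij}(p_k-p_{j-1})\Bigr)
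      &\ge p_k, && k=1,\dots,n;\label{eq:lp2}
    \end{align}
  \item some response policy for~$S'$ serves energy at least $B(S,d)$
    for every demand process~$d$.
  \end{compactenum}
  The assumption on~$T$ is needed only to show that (i) implies~(ii).
\end{theorem}

\begin{proof}
  Clearly (iii) implies~(i).  Suppose that (i) holds, and define
  \[
    x_{ik}=\frac1T\int_0^T\rho_i(t,p_k,\emptyset)\,dt\ \in[0,P_i].
  \]
  A demand equal to~$p_k$ on a sufficiently short interval, and zero
  elsewhere, is satisfiable by~$S$ and cannot empty any store of~$S'$.
  Hence $\sum_i\rho_i(t,p_k,\emptyset)=p_k$ for almost all~$t$, and so
  $\sum_ix_{ik}=p_k$.

  We claim that $\sum_kt_kx_{ik}\le E'_i$ for every~$i$ and all
  $t_1,\dots,t_n\ge0$ satisfying
  \begin{equation}
    \label{eq:times}
    \sum_{k\ge j}t_k(p_k-p_{j-1})\le Y_j,\qquad j=1,\dots,n.
  \end{equation}
  Suppose that this fails for some~$i$.  By reducing the~$t_k$
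  slightly, we may assume that it fails with all the
  inequalities~\eqref{eq:times} strict.  The case $j=1$ gives
  $\sum_kt_k\le Y_1/p_1\le T$.  There is therefore a step function on
  $[0,T]$ which takes each value~$p_k$ for a time~$t_k$ and is
  otherwise zero.  As $d$ ranges over the cyclic shifts of this
  function, the average of $\int_0^T\rho_i(t,d(t),\emptyset)\,dt$ is
  $\sum_kt_kx_{ik}$.  Choose a shift for which the integral
  exceeds~$E'_i$, and redefine $d$ to equal~$p_n$ on $[T-\delta,T]$.
  For small $\delta>0$ the resulting process satisfies~\eqref{eq:sat},
  and
  \[
    \int_0^{T-\delta}\rho_i(t,d(t),\emptyset)\,dt>E'_i.
  \]
  It follows that some store is empty by time $T-\delta$.  The final
  demand~$p_n$ then cannot be met, contrary to~(i).  This proves the
  claim.

  Linear programming duality, applied to the maximisation of
  $\sum_kt_kx_{ik}$ subject to~\eqref{eq:times}, now gives numbers
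  $m_{ij}\ge0$ which satisfy~\eqref{eq:lp1} and are such that
  $\sum_{j\le k}m_{ij}(p_k-p_{j-1})\ge x_{ik}$ for all~$k$.  Since
  $x_{ik}\le P_i$ and $\sum_ix_{ik}=p_k$, they also
  satisfy~\eqref{eq:lp2}.  Thus (i) implies~(ii).

  Finally suppose that (ii) holds, and put
  \[
    G_i(h)=\min\Bigl(P_i,\sum_{j=1}^nm_{ij}(h-p_{j-1})^+\Bigr).
  \]
  These functions are nondecreasing.  Starting from $g_i(0)=0$, we may
  therefore, by~\eqref{eq:lp2}, choose successively for $k=1,\dots,n$
  values with
  \[
    g_i(p_{k-1})\le g_i(p_k)\le G_i(p_k),\qquad \sum_ig_i(p_k)=p_k.
  \]
  Interpolate linearly, and take each $g_i$ to be constant
  beyond~$p_n$.  This defines response curves, and $g_i\le G_i$
  because $G_i$ is concave on each interval $[p_{k-1},p_k]$.

  Given any demand process~$d$, let $r(t)\le d(t)$ be the total rate
  of an optimal policy for~$S$.  The process~$r$ is satisfiable, so
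  \eqref{eq:sat} and~\eqref{eq:lp1} give
  \begin{equation}
    \label{eq:follow}
    \int_0^Tg_i(r(t))\,dt\le\sum_jm_{ij}Y_j\le E'_i.
  \end{equation}
  Since $g_i$ is nondecreasing, the response policy for~$S'$ serves
  energy
  \[
    \sum_i\min\Bigl(E'_i,\int_0^Tg_i(d(t))\,dt\Bigr)
    \ge\sum_i\int_0^Tg_i(r(t))\,dt=\int_0^Tr(t)\,dt=B(S,d),
  \]
  which proves~(iii).
\end{proof}

We define the \emph{capacity multiplier} $c(S)$ to be the least~$c$
for which condition~(ii) holds with $E'_i=cE_i$ for all~$i$.  It is
the value of a linear programme with $O(n^2)$ variables and
constraints, and the proof above converts a solution into response
curves.

\begin{remark}
  The use of duality to replace a worst case over demands by finitely
  many inequalities is familiar from oblivious routing in
  communication networks; see Applegate and Cohen~\cite{AC}.
\end{remark}

\begin{remark}
  The bound~\eqref{eq:follow} holds for the total rate~$r$ of any
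  policy for~$S$.  In particular, an operator who holds energy back in
  order to minimise the weighted EEU of~\cite{CZ} may broadcast $r(t)$
  in place of $d(t)$, and the same curves will deliver it exactly.
\end{remark}

\section{The additional capacity required}
\label{sec:capacity}

It is not obvious that $c(S)$ is bounded.  Sharing in proportion to
power requires a multiplier of at least $Y_1/(p_n\tau_n)$, and using
the stores in the order $1,\dots,n$ requires at least $Y_1/E_1$.  Both
of these may be arbitrarily large.  In each case a long period of low
demand empties one store, and a brief peak then cannot be met.

Our construction cuts demand into horizontal layers.  For a
\emph{block} $[j,k]$ of consecutive stores, consider the layer of
demand between the levels $p_{j-1}$ and~$p_k$.  For a satisfiable
process, this layer needs power at most $p_k-p_{j-1}$ and,
by~\eqref{eq:sat}, energy at most~$Y_j$.  Many thin layers are
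wasteful because the same energy is provided for repeatedly.  Thick
layers are wasteful because stores of short duration must then share
in prolonged demand.  We balance these effects by averaging over ways
of cutting.

Accordingly, let $\beta(S)$ be the least~$c$ for which there are
weights $z_{jk}\ge0$, $1\le j\le k\le n$, such that, for
$l=1,\dots,n$,
\begin{align}
  \sum_{[j,k]\colon j\le l\le k}z_{jk}&=1,\label{eq:cover}\\
  \sum_{[j,k]\colon k\ge l}z_{jk}Y_j&\le cY_l.\label{eq:cost}
\end{align}
This quantity depends only on $Y_1>\dots>Y_n$.

Its value is unchanged if ``$=$'' in~\eqref{eq:cover} is relaxed
to~``$\ge$''.  To see this, take the first~$l$ at which the sum
exceeds~$1$, by $\epsilon$ say.  The blocks containing both $l-1$
and~$l$ have total weight at most~$1$, so those starting at~$l$ have
total weight at least~$\epsilon$.  Move weight~$\epsilon$ from blocks
$[l,k]$ to the corresponding blocks $[l+1,k]$, discarding it when
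$k=l$.  This restores equality at~$l$, leaves the other sums
in~\eqref{eq:cover} unchanged, and increases no sum
in~\eqref{eq:cost}.  Now repeat.

The same programme arises in \emph{online bidding}, where one makes
increasing bids until an unknown threshold is reached, and pays their
sum.  Here the possible thresholds are the~$Y_l$, and the block
$[j,k]$ corresponds to a bid~$Y_j$ made after a bid~$Y_{k+1}$.
Chrobak \emph{et al.}~\cite{CKNY} use this programme to show that the
best ratio of expected payment to threshold is~$e$ when the threshold
is unrestricted.  The next result shows that the programme also
governs the storage problem.

\begin{theorem}
  \label{thm:bid}
  For every set of stores~$S$,
  \begin{equation}
    \label{eq:sandwich}
    \Bigl(\min_{1\le k\le n}\frac{P_k}{p_k}\Bigr)\beta(S)
    \le c(S)\le\beta(S).
  \end{equation}
\end{theorem}

\begin{proof}
  Let $\eta=\min_kP_k/p_k$, and let $(m_{ij})$ satisfy \eqref{eq:lp1}
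  and~\eqref{eq:lp2} with $E'_i=c(S)E_i$.  In the $l$th
  inequality~\eqref{eq:lp2}, bound the terms with $i<l$ by~$P_i$ and
  the others by $p_l\sum_{j\le l}m_{ij}$.  This gives
  \[
    \sum_{i\ge l}\sum_{j\le l}m_{ij}\ge\frac{p_l-p_{l-1}}{p_l}\ge\eta.
  \]
  Hence the weights $z_{jk}=m_{kj}/\eta$ satisfy the relaxed form
  of~\eqref{eq:cover}.  Summing~\eqref{eq:lp1} over $i\ge l$ shows
  that they satisfy~\eqref{eq:cost} with $c=c(S)/\eta$.  This proves
  the first inequality.

  For the second, let $(z_{jk})$ satisfy \eqref{eq:cover}
  and~\eqref{eq:cost} with $c=\beta(S)$.  With each block $b=[j,k]$ of
  positive weight associate the power, energy and curve
  \begin{gather*}
    P^b=z_{jk}(p_k-p_{j-1}),\qquad E^b=z_{jk}Y_j,\\
    f^b(h)=z_{jk}\min\bigl((h-p_{j-1})^+,\,p_k-p_{j-1}\bigr).
  \end{gather*}
  By~\eqref{eq:cover}, $\sum_bf^b(h)=\min(h,p_n)$.  For each
  $l=1,\dots,n+1$, the blocks with $k<l$ have total power at
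  most~$p_{l-1}$, again by~\eqref{eq:cover}, while the remaining
  blocks have total energy at most~$cY_l$.  Hence,
  using~\eqref{eq:profile} for the capacities~$cE_i$,
  \begin{equation}
    \label{eq:dom}
    \sum_b\min(E^b,P^bt)\le\min_l(p_{l-1}t+cY_l)
    =\sum_i\min(cE_i,P_it),\qquad t\ge0.
  \end{equation}

  We deduce that the blocks can be shared among the stores in fixed
  proportions: there are $\alpha_{bi}\ge0$, with $\sum_i\alpha_{bi}=1$
  for each~$b$, such that
  \begin{equation}
    \label{eq:share}
    \sum_b\alpha_{bi}P^b\le P_i,\qquad
    \sum_b\alpha_{bi}E^b\le cE_i,\qquad i\in S.
  \end{equation}
  (This step is a version of Blackwell's theorem on the comparison of
  dichotomies~\cite{Bla}.)  If there were no such numbers, the
  separating hyperplane theorem would give $\lambda_i,\mu_i\ge0$ such
  that, with $\phi(P,E)=\min_i(\lambda_iP+\mu_iE)$,
  \begin{equation}
    \label{eq:sep}
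    \sum_b\phi(P^b,E^b)>\sum_i(\lambda_iP_i+\mu_icE_i)
    \ge\sum_i\phi(P_i,cE_i).
  \end{equation}
  The function $\tau\mapsto\phi(1,\tau)$ is nonnegative,
  nondecreasing, concave and piecewise linear.  By homogeneity, $\phi$
  is therefore a nonnegative linear combination of the functions $P$,
  $E$ and $\min(E,Pt)$, $t>0$.  For each of these functions the sum
  over blocks is at most the sum over stores, by~\eqref{eq:dom}; the
  first two cases follow on taking $t$ small and large respectively.
  This contradicts~\eqref{eq:sep}.

  Now put $m_{ij}=\sum_{k}\alpha_{[j,k]i}z_{jk}$ and
  $g_i=\sum_b\alpha_{bi}f^b$.  The second inequality
  in~\eqref{eq:share} is~\eqref{eq:lp1} with $E'_i=cE_i$.  The first
  gives $g_i\le P_i$, and clearly
  $g_i(h)\le\sum_jm_{ij}(h-p_{j-1})^+$.  Since $\sum_ig_i(p_k)=p_k$,
  we obtain~\eqref{eq:lp2}, and so $c(S)\le c$.
\end{proof}

Let $c_n$ be the supremum of $c(S)$ over all sets of $n$ stores.  Any
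sequence $Y_1>\dots>Y_n>0$ arises from stores with $E_i=Y_i-Y_{i+1}$
and $P_i=N^i$, whose durations are correctly ordered once $N$ is
large.  For these stores $P_k/p_k\ge1-1/N$, so Theorem~\ref{thm:bid}
shows that $c_n$ is also the supremum of~$\beta$ over all such
sequences.  For large~$N$ they also satisfy $T\ge Y_1/p_1$, whatever
the given~$T$.

For two stores with $Y_1=1$ and $Y_2=y$, we have $z_{11}=z_{22}=u$ and
$z_{12}=1-u$ for some $u\in[0,1]$, and \eqref{eq:cost} reads
$1+uy\le c$ and $1-u+uy\le cy$.  Hence $\beta=1/(1-y+y^2)$, and
$c_2=4/3$.

For general~$n$, the bound $\beta\le e$ follows from the well-known
strategy of bidding randomly shifted powers of~$e$
(see~\cite{CKNY} and the references therein).  To find the dependence
on~$n$ we perturb that strategy where the thresholds are closely
spaced, and construct a matching lower bound.

\begin{theorem}
  \label{thm:e}
  There is an absolute constant~$C$ such that, for all~$n$,
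  \begin{equation}
    \label{eq:rate}
    e-Cn^{-2/3}\le c_n\le e-\tfrac1{100}\,n^{-2/3}.
  \end{equation}
  In particular, for every~$S$, the stores with constraints
  $(P_i,eE_i)$ have a response policy which serves energy at least
  $B(S,d)$ for every demand process~$d$.  This statement is false if
  $e$ is replaced by any smaller constant, even when all blind
  policies are allowed.
\end{theorem}

\begin{proof}
  The last two assertions follow from~\eqref{eq:rate},
  Theorem~\ref{thm:lp} and the discussion above.  It remains to
  bound~$\beta$.

  \emph{Upper bound.}  Put $\lambda=n^{1/3}$,
  $\kappa=1/(25\lambda^2)$ and $x_l=\log Y_l$.  Call the index~$l$
  \emph{crowded} if the interval $[x_l-1,x_l]$ contains more
  than~$\lambda^2$ of the points $x_1,\dots,x_n$, and let $H$ be the
  union of these intervals over crowded~$l$.  In a minimal subfamily
  with union~$H$, no point lies in three intervals.  This subfamily
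  therefore has at most $2n/\lambda^2$ members, and so the length
  $|H|$ is at most~$2\lambda$.  Define the nondecreasing function
  \[
    q(v)=1+\kappa\,\bigl|H\cap(-\infty,v]\bigr|
    \ \in[1,\,1+2\kappa\lambda].
  \]

  Let $U$ be uniform on $[0,1)$, and let $\Pi$ be the set of real~$v$
  for which $\int_0^vq(s)\,ds-U$ is an integer.  This random set has
  intensity~$q$.  Assign each index~$l$ to the least point of~$\Pi$
  which is at least~$x_l$.  The indices assigned to any one point form
  a block.  Let $z_{jk}$ be the probability that $[j,k]$ is one of
  these blocks, so that \eqref{eq:cover} holds.

  Let $F(v)$ be the largest of $Y_1,\dots,Y_{n+1}$ not
  exceeding~$e^v$.  A block $[j,k]$ assigned to~$v$ has $Y_j=F(v)$.
  Fix~$l$, write $x=x_l$ and $\theta=q(x)$, and define $w>0$ by
  $\int_x^{x+w}q(s)\,ds=1$.  The blocks with $k\ge l$ are assigned to
  distinct points of $\Pi\cap(-\infty,x+w]$.  Since $F(v)\le e^v$ and
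  $q\ge1$, it follows that
  \begin{align*}
    \frac1{Y_l}\sum_{[j,k]\colon k\ge l}z_{jk}Y_j
    &\le e^{-x}\int_{-\infty}^{x+w}F(v)q(v)\,dv\\
    &\le\theta e^w+\int_0^we^s\bigl(q(x+s)-\theta\bigr)\,ds-I_1-I_2,
  \end{align*}
  where
  \[
    I_1=\int_{-\infty}^0e^s\bigl(\theta-q(x+s)\bigr)\,ds\ge0,\qquad
    I_2=e^{-x}\int_{x-1}^x\bigl(e^v-F(v)\bigr)\,dv\ge0.
  \]
  The first two terms together are at most
  \[
    e^w(\theta+1-\theta w)\le\theta e^{1/\theta}
    \le e+\tfrac e2(\theta-1)^2
    \le e+2e\kappa^2\lambda^2\le e+\kappa/4.
  \]
  Here the first inequality follows by maximising over~$w$.  The
  second holds because $\theta e^{1/\theta}$ is stationary at
  $\theta=1$ and has second derivative
  $e^{1/\theta}/\theta^3\le e$ for $\theta\ge1$.

  If $l$ is crowded, then $\theta-q(x+s)\ge\kappa\min(|s|,1)$ for
  $s\le0$, so that $I_1\ge\kappa(1-1/e)\ge\kappa/2$.  Otherwise the
  points $x_1,\dots,x_n$ cut $[x-1,x]$ into at most $\lambda^2$
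  intervals.  Inside such an interval, with left endpoint~$v_0$, we
  have $e^v-F(v)\ge e^v-e^{v_0}\ge e^{x-1}(v-v_0)$.  The
  Cauchy--Schwarz inequality then gives
  $I_2\ge1/(2e\lambda^2)\ge\kappa/2$.  In either case \eqref{eq:cost}
  holds with $c=e-\kappa/4$, as required.

  \emph{Lower bound.}  It is enough to consider large~$n$.  Put
  $\delta=n^{-2/3}$ and, for $l=1,\dots,n$,
  \[
    \psi_l=2+\delta\min(l-1,n-l),\qquad
    Y_l=\psi_le^{-l\delta},\qquad M_l=\psi_le^{l\delta}.
  \]
  Consecutive values of~$\psi_l$ differ by a factor of at most
  $1+\delta/2$, so $Y_l$ is strictly decreasing and $M_l$ is
  increasing.  Let $R=\delta\sum_l\psi_l^2$, and note that
  $R\sim n/12$.  Suppose that \eqref{eq:cover} and~\eqref{eq:cost}
  hold.  Multiplying~\eqref{eq:cost} by $M_l-M_{l-1}$, where $M_0=0$,
  and summing over~$l$, we obtain
  \begin{equation}
    \label{eq:dual}
    \sum_{[j,k]}z_{jk}Y_jM_k\le c\sum_lY_l(M_l-M_{l-1}).
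  \end{equation}
  Since $e^{-\delta}\ge1-\delta$, the sum on the right is at most
  \[
    \psi_1^2+\sum_{l\ge2}\psi_l(\psi_l-\psi_{l-1})
    +\delta\sum_{l\ge2}\psi_l\psi_{l-1}\le R+5.
  \]
  Here we have used $\psi_1=\psi_n=2$, which makes the middle sum
  equal to $\frac12\sum_{l\ge2}(\psi_l-\psi_{l-1})^2\le n\delta^2/2$.

  Now consider a block $[j,k]$.  Put $s=(k-j+1)\delta$ and
  $\mu=\min(\psi_j,\psi_k)$, and let $\chi$ be $1$ if the block
  contains $\lceil n/2\rceil$ and $0$ otherwise.  The mean
  of~$\psi_l^2$ over the block is at most
  $\psi_j\psi_k+s^2+2\mu s\chi$.  When $\chi=1$ this holds because
  $\psi_l\le\mu+s$.  When $\chi=0$ it holds because $\psi_l$ is affine
  on the block, so that the mean is at most $(\psi_j^2+\psi_k^2)/2$.
  Since $e^\delta Y_jM_k=e^s\psi_j\psi_k$ and $e^s\ge es$, we deduce
  that
  \[
    e^\delta Y_jM_k-e\delta\sum_{l=j}^k\psi_l^2
    \ge\mu^2(e^s-es)-es^3-2e\mu s^2\chi.
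  \]
  For $s\ge6$ the right side is nonnegative, because $\mu\ge2$ and
  $e^s\ge e(s+s^2+s^3/4)$.  For all~$s$ it is therefore at least
  $-36es-72e(2+n\delta)\chi$.

  Sum over blocks with the weights~$z_{jk}$.  By~\eqref{eq:cover}, the
  weighted sums of $\delta\sum_{l=j}^k\psi_l^2$, of~$s$ and of~$\chi$
  are respectively $R$, $n\delta=n^{1/3}$ and~$1$.  Thus
  \eqref{eq:dual} gives
  \[
    c\ge e^{-\delta}\,\frac{eR-O(n^{1/3})}{R+5}=e-O(n^{-2/3}).
    \qedhere
  \]
\end{proof}

\begin{remark}
  Stores of equal duration may be merged, and their joint response
  curve divided in proportion to their powers.  Hence $c(S)\le c_n$
  whenever $S$ has $n$ distinct durations, however many stores it
  contains.  With two durations, one third more capacity is always
  enough.
\end{remark}

\begin{remark}
  For response policies, the constant~$e$ cannot be reduced by also
  multiplying the rate constraints by any fixed $a\ge1$.  Such a
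  policy fails as soon as one store is asked for more than its
  capacity.  The duality step in Theorem~\ref{thm:lp} therefore
  applies to $x_{ik}=g_i(p_k)$, and gives \eqref{eq:lp1}
  and~\eqref{eq:lp2} with $aP_i$ as the first argument of the minimum.
  For $P_i=N^i$, the first part of the proof of Theorem~\ref{thm:bid}
  then shows that the multiplier is at least $(1-a/N)\beta(S)$.
\end{remark}

\section{Fixed priority policies}
\label{sec:priority}

We now turn to the blind policies in which the stores are used in a
fixed order~\cite{ESDT}.  Example~1 of~\cite{CZ} shows that these need
not be optimal.  The usual analysis of greedy algorithms~\cite{FNW}
gives a guarantee of one half of the optimal energy, and
Example~\ref{ex:priority} below shows that no more can be said of an
arbitrary order.

The \emph{longest duration first} (LDF) policy uses the order
$1,\dots,n$.  That is, with $d_0=d$, store~$i$ serves as much as it
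can of the residual demand $d_{i-1}(t)$ until it is empty, and leaves
$d_i(t)=d_{i-1}(t)-r_i(t)$ to its successors.  It may be viewed as the
LRTF policy with the initial ranking never revised.  For $a>0$, let
$aS$ denote the stores with constraints $(aP_i,aE_i)$.

\begin{theorem}
  \label{thm:ldf}
  Let $0<a\le2$.  For every set of stores~$S$ and every demand
  process~$d$, the LDF policy for~$aS$ serves energy at least
  \[
    \bigl(a-a^2/4\bigr)B(S,d).
  \]
  In particular, the LDF policy for~$S$ serves at least
  $\frac34B(S,d)$, and that for~$2S$ serves at least $B(S,d)$.  For
  each~$a$, no rule for choosing a fixed order of the stores
  guarantees a larger constant.
\end{theorem}

\begin{proof}
  Put $\gamma=a-a^2/4$, so that $\gamma<a$ and $1-\gamma=(1-a/2)^2$.
  Let $u_iE_i$ be the energy served by store~$i$, so that
  $0\le u_i\le a$.  We must show that
  \[
    \Delta=\sum_iu_iE_i-\gamma B(S,d)\ge0.
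  \]
  Let $k\in\{0,\dots,n\}$ minimise $\sum_{i\le k}P_i(u_i-\gamma)$.
  Then $\sum_{i=k+1}^jP_i(u_i-\gamma)\ge0$ for $j>k$, and
  $\sum_{i=j}^kP_i(\gamma-u_i)\ge0$ for $j\le k$.  Since the durations
  are nonincreasing, summation by parts gives
  \begin{equation}
    \label{eq:tail}
    \sum_{i>k}(u_i-\gamma)E_i=\sum_{i>k}P_i(u_i-\gamma)\tau_i\ge0.
  \end{equation}
  Similarly,
  \begin{equation}
    \label{eq:head}
    \sum_{i\le k}P_i(\gamma-u_i)\omega_i\ge0
    \qquad\text{whenever }0\le\omega_1\le\dots\le\omega_k.
  \end{equation}

  Let $A=\{t\colon d_k(t)>0\}$, and let $y$ be its total length.  Let
  $\chi_i$ be $1$ if $u_i<a$ and $0$ otherwise.  A store $i\le k$ with
  $\chi_i=1$ never empties, and so runs at its full rate~$aP_i$
  throughout~$A$.  Outside~$A$ all demand is met by the stores
  $i\le k$, and this demand therefore amounts to at most
  $\sum_{i\le k}(u_iE_i-aP_iy\chi_i)$.  Within~$A$, no policy for~$S$
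  can serve more than $p_ky+Y_{k+1}$.  The sum of these two quantities
  bounds $B(S,d)$, and so, by~\eqref{eq:tail},
  \[
    \Delta\ge\sum_{i\le k}P_i\xi_i,\qquad\text{where}\quad
    \xi_i=(1-\gamma)u_i\tau_i-\gamma y+\gamma ay\chi_i.
  \]

  Now take
  \[
    \omega_i=\frac{\bigl(\gamma y-(1-\gamma)a\tau_i\bigr)^+}{a-\gamma},
  \]
  which is nondecreasing in~$i$.  By~\eqref{eq:head}, it is enough to
  show that $\xi_i\ge(\gamma-u_i)\omega_i$ for each $i\le k$.  When
  $u_i=a$ this is immediate.  When $u_i<a$ we have $u_i\tau_i\ge ay$,
  and so $\xi_i\ge(a-\gamma)y\ge0$.  This settles the case
  $\omega_i=0$.  If $\omega_i>0$, put $x=y/\tau_i$, so that
  $u_i\ge ax$.  Then
  \begin{align*}
    \frac{a-\gamma}{\tau_i}\bigl(\xi_i-(\gamma-u_i)\omega_i\bigr)
    &\ge(a-\gamma)^2x-(\gamma-ax)\bigl(\gamma x-(1-\gamma)a\bigr)\\
    &=a\gamma\,(x-1+a/2)^2\ge0.
  \end{align*}
  Hence $\Delta\ge0$.  The final assertion is proved in
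  Example~\ref{ex:priority}.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:ldf} also bounds the effect of the scheduling rule
  on the firm capacity which storage displaces.  Fix an attainable
  target for EEU.  Let $f(a)$ be the least firm capacity~$f\ge0$ for
  which the stores~$aS$, optimally scheduled against $(d-f)^+$, meet
  that target, with $a=0$ meaning no storage.  Averaging schedules
  shows that the minimised EEU is jointly convex in $(a,f)$, and so
  $f(a)$ is convex.  By Theorem~\ref{thm:ldf} applied to~$\frac12S$,
  the LDF policy for~$S$ meets the target with firm
  capacity~$f(\frac12)$.  Since
  $f(0)-f(\frac12)\ge\frac12(f(0)-f(1))$, it displaces at least half
  as much firm capacity as optimal scheduling does.
\end{remark}

\begin{remark}
  We have not determined the largest fraction of $B(S,d)$ which can be
  guaranteed by general blind policies when the stores are not
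  enlarged.  Theorem~\ref{thm:ldf} shows that it is at least~$3/4$.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example computes response curves for stores of realistic
durations.  The second gives the worst cases for fixed priorities.

\begin{example}
  \label{ex:three}
  Consider three stores of equal power with durations of $24$, $8$ and
  $4$ hours, as in fleet~A of~\cite{Han}.  Taking the common power as
  the unit, we have $(p_1,p_2,p_3)=(1,2,3)$ and
  $(Y_1,Y_2,Y_3)=(36,12,4)$.  The conditions \eqref{eq:lp1}
  and~\eqref{eq:lp2} hold with $E'_i=\frac97E_i$ for the first matrix
  below, and the second gives the resulting response curves:
  \[
    (m_{ij})=\frac17\begin{pmatrix}6&0&0\\1&3&0\\0&2&3\end{pmatrix},
    \qquad
    (g_i(p_k))=\frac17\begin{pmatrix}6&7&7\\1&5&7\\0&2&7\end{pmatrix}.
  \]
  Thus each of the shorter stores begins to help before its
  predecessor has reached full power.

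  No smaller multiplier is possible.  For any solution with
  $E'_i=cE_i$, let $x_{ik}$ be the $i$th term of the $k$th sum
  in~\eqref{eq:lp2}.  Then \eqref{eq:lp1} gives
  \begin{gather*}
    x_{11}\le m_{11}\le\tfrac23c,\qquad
    x_{21}+x_{22}\le3m_{21}+m_{22}\le\tfrac23c,\\
    x_{31}+x_{32}+x_{33}\le6m_{31}+3m_{32}+m_{33}\le c.
  \end{gather*}
  On the other hand, since $x_{ik}\le1$, \eqref{eq:lp2} shows that
  each of $x_{11}+x_{21}+x_{31}$, $x_{22}+x_{32}$ and $x_{33}$ is at
  least~$1$.  Adding, we obtain $3\le7c/3$, and so $c(S)=9/7$.  By the
  observations which open Section~\ref{sec:capacity}, the LDF policy
  would need a multiplier of at least~$3/2$, and sharing in proportion
  to power one of at least~$3$.
\end{example}

\begin{example}
  \label{ex:priority}
  Let $S$ consist of two stores with $P_i=E_i=1$, and let $0<a\le2$.
  Let the demand be $a$ for one unit of time, and then $2$ for a time
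  $1-a/2$.  Equal sharing serves all of it, so $B(S,d)=2$.  Now use
  the stores~$aS$ in either fixed order.  The first store meets the
  initial demand alone and is empty at time~$1$, after which the
  second serves at rate~$a$.  The energy served is
  $a+a(1-a/2)=(a-a^2/4)B(S,d)$.  Hence the constant in
  Theorem~\ref{thm:ldf} cannot be improved, even by choosing the order
  at random.

  To see that the order matters, take stores with $(P_1,E_1)=(1,1)$
  and $(P_2,E_2)=(N,1)$, where $N$ is large.  Let the demand be $1$
  for one unit of time, and then $N$ for a time~$1/N$.  The LDF policy
  serves both units of energy, while the opposite order serves only
  $1+1/N$.
\end{example}

\end{document}
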